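\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{mydef}{Definition}
\newtheorem*{problem}{Problem}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Quantitative Resilience of Linear Driftless Systems by Time Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bouvier, Xu and Ornik on linear driftless systems whose inputs share a common magnitude bound. If such a system is resilient to the loss of control over one nonzero actuator, the theorem states that its worst slowdown occurs in the direction of that actuator and is given by one linear program. We prove it with an explicit control law that makes the malfunctioning system retrace any nominal trajectory at a fixed fraction of its speed. The proof needs only the triangle inequality and the mean value of an input. A similarly short argument proves the polytope theorem behind the original proof, without its assumptions of symmetry and of dimension one. As a consequence, we obtain the quantitative resilience of linear driftless systems that are resilient to the loss of several actuators, when the controlled and the undesirable inputs each range over a polytope.
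\end{abstract}

\section{Introduction}

An actuator that no longer obeys its controller may keep acting on the system at full strength. This malfunction is known as a \emph{loss of control authority} \cite{IFAC}. A system is \emph{resilient} to it if the remaining actuators can reach every target, whatever the faulty ones do. To measure the time lost in doing so, Bouvier, Xu and Ornik \cite{BXO} defined \emph{quantitative resilience}, the smallest ratio over all targets between the optimal reach times before and after the malfunction.

Their main result \cite[Theorems 4 and 5]{BXO} concerns a linear driftless system with inputs bounded by $u_{max}$ that is resilient to the loss of one nonzero column $C$ of its control matrix. It states that the worst target lies in the direction $C$ and that quantitative resilience equals $(\lambda^* - u_{max})/(\lambda^* + u_{max})$, where $\lambda^* C$ is the largest multiple of $C$ that the other actuators can produce.

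The proof in \cite{BXO} first reduces the problem to constant inputs, using existence theorems of optimal control. It then follows a quotient of optimization problems as the target direction turns past the vertices of a polygon. This takes three theorems on polytopes and fifteen lemmas. Bouvier and Ornik \cite{MMQ} later reworked the geometric part into the Maximax Minimax Quotient Theorem, whose proof follows the same route with ten geometric lemmas and Berge's maximum theorem. The extension to nonsymmetric input bounds in \cite{integrators} invokes that theorem. We know of no other proof. These arguments are restricted to one lost actuator, and both \cite{BXO} and \cite{MMQ} leave the higher-dimensional case for future work.

Our proof does not study how the ratio of reach times varies with the target. We spend a fixed share of the control on copying a nominal input, and the rest on correcting the faulty actuator. The malfunctioning system then retraces the nominal trajectory in slow motion, which bounds the delay for all targets at once. The target $C$ shows that the bound is attained.

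The ingredients are not new. Cancelling the input of an opponent is a classical device of Pontryagin \cite{Pontryagin} and H\'ajek \cite{Hajek} in differential games, and it was applied to resilience in \cite{linear}. Rescaling time is standard for driftless systems. The averaging of inputs and the inputs that we use for the target $C$ are taken from \cite{BXO}. What we add is the observation that cancellation and rescaling together give the sharp constant, so that the geometric analysis is not needed.

This paper makes three contributions. First, we prove the main result of \cite{BXO} directly from the definitions, along with the resilience test that accompanies it. Second, we give a short proof of its central polytope theorem \cite[Theorem 3]{BXO}, valid for nonsymmetric polytopes of any dimension. Third, we deduce the quantitative resilience of linear driftless systems with polytopic input sets that are resilient to the loss of several actuators.

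Section~\ref{sec:prelim} recalls the definitions. Sections~\ref{sec:dynamics} and \ref{sec:rq} contain the entire proof of the main result. Section~\ref{sec:polytopes} treats the polytope theorem and Section~\ref{sec:multiple} the loss of several actuators; neither is needed for the main result. Section~\ref{sec:example} works out an example by hand.

\vspace{2mm}

\emph{Notation:} We write $X^\circ$ and $co(X)$ for the interior and the convex hull of $X \subset \mathbb{R}^n$, and $X + Y := \{x + y : x \in X,\ y \in Y\}$. A set $X$ is symmetric if $X = -X$. A polytope is the convex hull of a nonempty finite set. The Euclidean unit sphere of $\mathbb{R}^n$ is $\mathbb{S}$, and $\|x\|_\infty := \max_i |x_i|$. The \emph{mean} of a function $f$ over $[0,T]$ is $\frac{1}{T}\int_0^T f(\tau)\, d\tau$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We adopt the setting of \cite{BXO}. Let $B \in \mathbb{R}^{n \times m}$, $C \in \mathbb{R}^{n \times p}$, $u_{max} > 0$ and
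\begin{equation}\label{eq:cubes}
    U_c := [-u_{max}, u_{max}]^m, \qquad W_c := [-u_{max}, u_{max}]^p.
\end{equation}
Let $U$ and $W$ be the sets of measurable functions from $[0,\infty)$ to $U_c$ and to $W_c$. The mean of such a function over $[0,T]$ belongs to $U_c$ or to $W_c$, respectively. In the \emph{initial system}
\begin{equation}\label{eq:initial}
    \dot x(\tau) = B u_B(\tau) + C u_C(\tau), \qquad x(0) = x_0, \quad u_B \in U, \quad u_C \in W,
\end{equation}
the controller selects both inputs. In the \emph{malfunctioning system}
\begin{equation}\label{eq:malf}
    \dot x(\tau) = B u(\tau) + C w(\tau), \qquad x(0) = x_0, \quad u \in U, \quad w \in W,
\end{equation}
it observes the undesirable input $w$ and selects only $u$. We say that a system \emph{reaches} $d \in \mathbb{R}^n$ at time $T$ if $x(T) - x_0 = d$.

\begin{mydef}
    The system is \emph{controllable} if every $d \in \mathbb{R}^n$ is reached by \eqref{eq:initial} for some $u_B \in U$ and $u_C \in W$. It is \emph{resilient} to the loss of $C$ if, for every $w \in W$, every $d \in \mathbb{R}^n$ is reached by \eqref{eq:malf} for some $u \in U$.
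\end{mydef}

\begin{mydef}
    The \emph{nominal} and \emph{malfunctioning reach times} of $d \in \mathbb{R}^n$ are
    \begin{align*}
        T_N^*(d) &:= \inf_{u_B \in U,\ u_C \in W} \big\{ T \geq 0 : \text{\eqref{eq:initial} reaches $d$ at time $T$} \big\}, \\
        T_M^*(d) &:= \sup_{w \in W}\ \inf_{u \in U} \big\{ T \geq 0 : \text{\eqref{eq:malf} reaches $d$ at time $T$} \big\}.
    \end{align*}
\end{mydef}

A resilient system is controllable and its velocity is bounded, so $0 < T_N^*(d) < \infty$ for $d \neq 0$.

\begin{mydef}
    The \emph{ratio of reach times} of a resilient system is $t(d) := T_M^*(d)/T_N^*(d)$ for $d \neq 0$, with $t(0) := 1$. Its \emph{quantitative resilience} is $r_q := 1 / \sup_{d \in \mathbb{R}^n} t(d)$.
\end{mydef}

Until the end of Section~\ref{sec:rq}, $C$ is a single nonzero column. (If $C = 0$, the two systems coincide and $t \equiv 1$.) We set
\begin{equation}\label{eq:lambda}
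    \lambda^* := \max_{\upsilon \in U_c} \big\{ \lambda : B\upsilon = \lambda C \big\} \qquad \text{and} \qquad r_{max} := \frac{\lambda^* - u_{max}}{\lambda^* + u_{max}}.
\end{equation}
The feasible values of $\lambda$ form a compact set containing $0$. Hence $\lambda^* \geq 0$ exists, and we fix $\upsilon^* \in U_c$ with $B \upsilon^* = \lambda^* C$.

\begin{problem}
    Show from the definitions that, for a resilient system, $t$ is maximal at $C$ and $r_q = r_{max}$.
\end{problem}

\section{Dynamics of the Initial and Malfunctioning Systems}\label{sec:dynamics}

We first compare the two systems in the direction of the lost actuator, which helps the initial system and opposes the malfunctioning one.

\begin{prop}\label{prop:lower}
    If the system is resilient, then $\lambda^* > u_{max}$ and $t(sC) \geq 1/r_{max}$ for all $s > 0$.
\end{prop}
\begin{proof}
    The constant inputs $u_B = \upsilon^*$ and $u_C = u_{max}$ give the initial system the velocity $(\lambda^* + u_{max})C$, so $T_N^*(sC) \leq s/(\lambda^* + u_{max})$.

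    Now take $w \equiv -u_{max}$. If $u \in U$ makes \eqref{eq:malf} reach $sC$ at time $T$, then $T > 0$ and the mean $\upsilon \in U_c$ of $u$ over $[0,T]$ satisfies $B\upsilon = (u_{max} + s/T)\, C$. Therefore $u_{max} + s/T \leq \lambda^*$. By resilience at least one such $u$ exists, so $\lambda^* > u_{max}$. Since the inequality holds for all such $u$ and $T$, we have $T_M^*(sC) \geq s/(\lambda^* - u_{max})$. Dividing the two bounds gives the claim.
\end{proof}

The opposite inequality holds in every direction, because the malfunctioning system can imitate the initial one.

\begin{prop}\label{prop:upper}
    Assume that $\lambda^* > u_{max}$. If the initial system can reach $d$ at time $T$, then for every $w \in W$ the malfunctioning system can reach $d$ at time $T/r_{max}$.
\end{prop}
\begin{proof}
    Write $r := r_{max} \in (0,1)$, so that $(1+r)\, u_{max} = (1-r)\, \lambda^*$. Let $u_B$ and $u_C$ make \eqref{eq:initial} reach $d$ at time $T$, and define
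    \begin{equation}\label{eq:law}
        u(\tau) := r\, u_B(r\tau) + \frac{r\, u_C(r\tau) - w(\tau)}{\lambda^*}\, \upsilon^*.
    \end{equation}
    This input belongs to $U$, since
    \begin{equation*}
        \|u(\tau)\|_\infty \leq r\, u_{max} + \frac{(1+r)\, u_{max}}{\lambda^*}\, u_{max} = r\, u_{max} + (1-r)\, u_{max} = u_{max}.
    \end{equation*}
    From $B\upsilon^* = \lambda^* C$ we get $Bu(\tau) + Cw(\tau) = r \big( B u_B(r\tau) + C u_C(r\tau) \big)$, whose integral over $[0, T/r]$ is $d$.
\end{proof}

\section{Quantitative Resilience}\label{sec:rq}

The two propositions give Theorems 4 and 5 of \cite{BXO}.

\begin{theorem}\label{thm:main}
    If the system with input sets \eqref{eq:cubes} is resilient to the loss of a single nonzero column $C$, then
    \begin{equation*}
        \max_{d \in \mathbb{S}}\ t(d) = t(C) \qquad \text{and} \qquad r_q = \frac{1}{t(C)} = \frac{\lambda^* - u_{max}}{\lambda^* + u_{max}}.
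    \end{equation*}
\end{theorem}
\begin{proof}
    By Proposition~\ref{prop:lower}, $\lambda^* > u_{max}$. Taking the infimum over $T$ in Proposition~\ref{prop:upper} gives $T_M^*(d) \leq T_N^*(d)/r_{max}$, so $t(d) \leq 1/r_{max}$ for all $d \in \mathbb{R}^n$. By Proposition~\ref{prop:lower}, equality holds at every positive multiple of $C$.
\end{proof}

The resilience test \cite[Corollary 2]{BXO} follows in the same way.

\begin{cor}\label{cor:test}
    The system with input sets \eqref{eq:cubes} is resilient to the loss of a single nonzero column $C$ if and only if it is controllable and $r_{max} \in (0,1]$.
\end{cor}
\begin{proof}
    Since $\lambda^* \geq 0$, the condition $r_{max} \in (0,1]$ means $\lambda^* > u_{max}$. Necessity follows from Proposition~\ref{prop:lower} and sufficiency from Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
    The definition of $T_M^*$ lets $u$ depend on the future of $w$, a point discussed in \cite[Section II]{integrators}. The law \eqref{eq:law} reads only the current value $w(\tau)$. The slowdown factor $1/r_{max}$ can thus be guaranteed in real time, while staying on the nominal path.
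\end{remark}

This completes the proof of the main result. We now carry the same idea over to more general sets.

\section{Optimization on Polytopes}\label{sec:polytopes}

Throughout this section, $V \subset \mathbb{R}^n$ is a finite set with at least two points, $X := co(V)$, and $Y$ is a polytope with $-X \subset Y^\circ$. For $x \in X$ and $d \neq 0$ let
\begin{equation*}
    \lambda(x,d) := \max\{ \lambda \geq 0 : \lambda d \in x + Y \} \qquad \text{and} \qquad \lambda_N(d) := \max\{ \lambda \geq 0 : \lambda d \in X + Y \}.
\end{equation*}
The sets $x + Y$ and $X + Y$ are compact and convex, with $0$ in their interior. Hence both maxima exist and are positive, and for $s \geq 0$,
\begin{equation}\label{eq:key}
    s d - x \in Y \quad \Longleftrightarrow \quad s \leq \lambda(x,d).
\end{equation}

\begin{prop}\label{prop:vertex}
    For $d \neq 0$, the minimum $\lambda_M(d) := \min_{x \in X} \lambda(x,d)$ exists and is attained on $V$.
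\end{prop}
\begin{proof}
    Let $s := \min_{v \in V} \lambda(v,d)$. By \eqref{eq:key}, $sd - x \in Y$ for all $x \in V$, hence for all $x \in X$ by convexity. Thus $\lambda(x,d) \geq s$ on $X$.
\end{proof}

Since $x + y = \lambda d$ has Euclidean norm $\lambda \|d\|$, the quotient studied in \cite{BXO, MMQ} is
\begin{equation*}
    r_{X,Y}(d) := \frac{\displaystyle \max_{x \in X,\ y \in Y} \big\{ \|x+y\| : x + y \in [0,\infty)\, d \big\}}{\displaystyle \min_{x \in X}\ \max_{y \in Y} \big\{ \|x+y\| : x + y \in [0,\infty)\, d \big\}} = \frac{\lambda_N(d)}{\lambda_M(d)}.
\end{equation*}
It is unchanged when $d$ is multiplied by a positive number.

\begin{theorem}\label{thm:polytopes}
    Let $X = co(V)$ with $V$ finite and $|V| \geq 2$, and let $Y$ be a polytope with $-X \subset Y^\circ$. Set
    \begin{equation}\label{eq:sigma}
        \sigma := \min \big\{ \lambda(v, v' - v) : v, v' \in V,\ v \neq v' \big\},
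    \end{equation}
    and let $d^* := v' - v$ for a minimizing pair $(v,v')$. Then $\displaystyle \max_{d \in \mathbb{S}}\ r_{X,Y}(d) = r_{X,Y}(d^*) = 1 + 1/\sigma$.
\end{theorem}
\begin{proof}
    For $x, x' \in V$ we have $\sigma(x' - x) - x \in Y$, by \eqref{eq:key} if $x \neq x'$ and because $-X \subset Y$ otherwise. Taking convex combinations in $x$ and then in $x'$ extends this to all $x, x' \in X$.

    Let $r := \sigma/(1+\sigma)$ and $d \neq 0$, and write $\lambda_N(d)\, d = x' + y$ with $x' \in X$ and $y \in Y$. For every $x \in X$, the convexity of $Y$ gives
    \begin{equation*}
        r \lambda_N(d)\, d - x = r\, y + (1-r) \big( \sigma (x' - x) - x \big) \in Y.
    \end{equation*}
    By \eqref{eq:key}, $r \lambda_N(d) \leq \lambda_M(d)$, that is, $r_{X,Y}(d) \leq 1 + 1/\sigma$.

    For the minimizing pair, $\lambda_M(d^*) \leq \lambda(v,d^*) = \sigma$. Adding $d^*$ to $\sigma d^* \in v + Y$ gives $(\sigma + 1) d^* \in v' + Y$, so $\lambda_N(d^*) \geq \sigma + 1$. Hence $r_{X,Y}(d^*) \geq 1 + 1/\sigma$.
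\end{proof}

If $V = \{x, -x\}$ and $Y$ is symmetric, then $d^* = \pm 2x$ and $r_{X,Y}$ is even, so its maximum is $r_{X,Y}(x)$. This is Theorem 3 of \cite{BXO}.

\begin{remark}
    If $V = \{x_1, x_2\}$, the maximum is attained at one of $\pm(x_2 - x_1)$. Theorem 2 of \cite{MMQ} names the directions $\pm x_2$ instead, for $x_2 \neq 0$. The two statements agree when $X$ lies on a line through the origin, which is the case treated in that proof and the case produced by one actuator. This condition cannot be dropped from the statement of \cite{MMQ}: for $Y = [-2,2]^2$, $x_1 = (1,1)$ and $x_2 = (0,1)$, we have $r_{X,Y}(\pm x_2) = 1$ while $r_{X,Y}(x_2 - x_1) = 2$.
\end{remark}

\section{Loss of Multiple Actuators}\label{sec:multiple}

We now let $C$ have any number $p$ of columns, and we allow $U_c \subset \mathbb{R}^m$ and $W_c \subset \mathbb{R}^p$ to be arbitrary polytopes. The definitions of Section~\ref{sec:prelim} are unchanged, and means of inputs still belong to $U_c$ and $W_c$ because these sets are closed and convex. Let $X := C W_c$ and $Y := B U_c$, and let $V$ be the image under $C$ of the vertices of $W_c$, so that $X = co(V)$.

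\begin{theorem}\label{thm:multiple}
    Let $U_c$ and $W_c$ be polytopes such that $X$ is not a single point. If the system is resilient to the loss of $C$, then $-X \subset Y^\circ$ and $r_q = 1/t(d^*) = \sigma/(1+\sigma)$, with $\sigma$ and $d^*$ as in Theorem~\ref{thm:polytopes}.
\end{theorem}
\begin{proof}
    Let $d \neq 0$ and $T > 0$. Replacing a control by its mean over $[0,T]$ does not change $x(T)$. Therefore:
    \begin{itemize}
        \item[(a)] the initial system can reach $d$ at time $T$ if and only if $d/T \in X + Y$;
        \item[(b)] given $w$, the malfunctioning system can reach $d$ at time $T$ if and only if $d/T \in x + Y$, where $x \in X$ is the mean of $Cw$ over $[0,T]$.
    \end{itemize}
    Let $x \in X$ and take a constant $w$ with $Cw = x$. By resilience and (b), the convex set $x + Y$ contains a positive multiple of each basis vector and of its opposite. It thus has $0$ in its interior, which proves $-X \subset Y^\circ$.

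    By (a), $T_N^*(d) = 1/\lambda_N(d)$. By (b) and \eqref{eq:key}, the time $1/\lambda_M(d)$ is feasible for every $w$, and no smaller time is feasible when $w$ is constant and $Cw$ minimizes $\lambda(\cdot, d)$. Hence $T_M^*(d) = 1/\lambda_M(d)$ and $t(d) = r_{X,Y}(d)$. Theorem~\ref{thm:polytopes} concludes the proof.
\end{proof}

Each term of \eqref{eq:sigma} is a linear program. For one actuator there are two terms, and they give the formula of \cite[Theorem 2]{integrators} for nonsymmetric bounds. For the symmetric bounds of \cite{BXO}, only opposite pairs of vertices matter.

\begin{cor}\label{cor:multiple}
    If the system with input sets \eqref{eq:cubes} is resilient to the loss of a nonzero matrix $C \in \mathbb{R}^{n \times p}$, then
    \begin{equation*}
        r_q = \frac{\lambda^* - u_{max}}{\lambda^* + u_{max}}, \qquad \text{where} \qquad \lambda^* := \min_{\substack{\varepsilon \in \{-1,1\}^p \\ C\varepsilon \neq 0}}\ \max_{\upsilon \in U_c} \big\{ \lambda : B\upsilon = \lambda\, C \varepsilon \big\}.
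    \end{equation*}
\end{cor}
\begin{proof}
    The sets $V = \{u_{max}\, C\varepsilon : \varepsilon \in \{-1,1\}^p\}$, $X$ and $Y$ are symmetric, and $\mu := \lambda^*/u_{max}$ is the largest number with $\mu X \subset Y$. For $s \geq 0$ and $v, v' \in V$, the point $s(v' - v) - v = s v' + (1+s)(-v)$ belongs to $(1+2s)X$, and it equals $-(1+2s)v$ when $v' = -v$. All these points therefore lie in $Y$ if and only if $1 + 2s \leq \mu$. By \eqref{eq:key}, $1 + 2\sigma = \mu$, and Theorem~\ref{thm:multiple} gives $r_q = (\mu - 1)/(\mu + 1)$.
\end{proof}

Since $\varepsilon$ and $-\varepsilon$ give the same value, at most $2^{p-1}$ linear programs are needed.

\section{Numerical Example}\label{sec:example}

We revisit the opinion dynamics model of \cite{BXO}, in which five channels influence two agents. We take $u_{max} = 1$, and the full control matrix is
\begin{equation*}
    \begin{bmatrix} 0.8 & -0.9 & 0.5 & -0.5 & 0 \\ 0.9 & -0.8 & -0.4 & 0.4 & 0.1 \end{bmatrix}.
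\end{equation*}
After the loss of channel 1 we have $C = (0.8,\ 0.9)$ and
\begin{equation*}
    BU_c = \big\{ y \in \mathbb{R}^2 : |y_1| \leq 1.9,\ \ |4y_1 + 5y_2| \leq 8.1,\ \ |8y_1 - 9y_2| \leq 16.1 \big\}.
\end{equation*}
The second constraint is the active one along $C$, so $\lambda^* = 81/77$. The system is resilient by Corollary~\ref{cor:test}, and Theorem~\ref{thm:main} gives $1/r_q = 158/4 = 39.5$, the value reported in \cite{BXO}.

Suppose instead that channels 3 and 5 are lost together. Then
\begin{equation*}
    BU_c = \big\{ y \in \mathbb{R}^2 : |9y_1 - 8y_2| \leq 9.4,\ \ |8y_1 - 9y_2| \leq 9.3,\ \ |4y_1 + 5y_2| \leq 15.3 \big\}.
\end{equation*}
The vectors $C\varepsilon$ are $\pm(0.5,\ -0.3)$ and $\pm(0.5,\ -0.5)$, and their linear programs have the values $94/69$ and $93/85$. Both exceed $1$, so $-X \subset Y^\circ$, and the system is resilient by (b) applied with $T = 1/\lambda_M(d)$. Corollary~\ref{cor:multiple} gives $1/r_q = 178/8 = 22.25$. Losing either channel alone costs only a factor of about $7.2$ or $1.1$ \cite{BXO}, so the joint slowdown is much larger than the product of the separate ones.

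\section{Conclusion and Future Work}

A linear driftless system with a common input bound that is resilient to the loss of one nonzero actuator can follow every nominal trajectory at the fraction $r_{max}$ of its speed. It can guarantee no more in the direction of that actuator. These two facts prove the main result of \cite{BXO}, and the same convex combination handles several actuators and polytopic input sets.

Two directions remain. First, the number of linear programs in Corollary~\ref{cor:multiple} is exponential in $p$. They find the largest multiple of one zonotope contained in another, and deciding zonotope containment is co-NP-complete \cite{zonotope}, so approximations would be useful for large $p$. Second, a drift term cannot be slowed down by rescaling the inputs. Our argument therefore does not cover general linear systems, for which \cite{linear} provides bounds.

\end{document}
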